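# The cost of iterative methods for saddle point problems with prescribed spectral sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saddle point problem is given with two preconditioners, one for the leading block and one for a Schur complement, and with two compact sets containing the preconditioned spectra. We study the asymptotic worst-case cost per digit of the best deterministic method that uses the blocks and the preconditioners as black boxes. If the second set refers to the inexact Schur complement and the first has more than one point, the cost is determined up to absolute constants, with no further restriction on the sets. If the second set refers to the exact Schur complement and has positive capacity, an upper bound of the same form is proved for the number of rounds of a block method. This bound is sharp up to absolute constants whenever one of the two sets is an interval. In these cases the cost is the product of an outer factor, given by a Green's function, and the number of conjugate gradient steps that the inner problem needs to reach a tolerance given by a logarithmic capacity.

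## 1. Introduction

Our subject is the linear system

$$\mathcal K\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\tag{1.1}$$

with $A\in\mathbb R^{n\times n}$ symmetric and positive definite and $B\in\mathbb R^{m\times n}$ of rank $m\le n$. Mixed finite element methods and constrained quadratic minimization are the standard sources of such systems.

Usually two building blocks are at hand: a symmetric, positive definite preconditioner $\hat A$ for $A$, and another one, $\hat C$, for the exact or the inexact Schur complement,

$$C=BA^{-1}B^T\qquad\text{or}\qquad S=B\hat A^{-1}B^T .$$

Zulehner [19] asked how an efficient method can be assembled from them. He gave a common analysis of inexact Uzawa algorithms [4, 5] and of the symmetric preconditioners of Bank, Welfert and Yserentant [2], and found cases in which both can be accelerated. See Greif, Liesen and Ramme [13] for recent work on the first class. Such analyses use only the extreme eigenvalues of the two preconditioned blocks.

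A good preconditioner, however, often produces clusters and outliers rather than a short interval. For a single system the value of this information is well understood. The asymptotic rate is given by a Green's function, and isolated outliers cause only an initial delay [1, 7, 9]. Lower bounds for general matrix-vector methods go back to Nemirovsky [15]; recent ones, including bounds for general spectral sets, are in [6, 8].

For the coupled system (1.1), the lower bounds known to us concern two intervals and the inexact Schur complement. In that case the cost per digit is of the order of the square root of the product of the two condition numbers; see Scaman et al. [18], Salim et al. [17] and Li and Grigas [14]. The choice of inner tolerances has been optimized within particular families of methods, for example in [10].

The purpose of this paper is to find out how much of the finer spectral information survives the coupling. For a compact set $E\subset(0,\infty)$ let

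- $\theta(E)$ be the value at $0$ of its Green's function, so that $1/\theta(E)$ is the asymptotic cost of a single system with spectrum in $E$;
- $d(E,\delta)$ be the worst-case number of conjugate gradient steps that reduce the error of such a system by the factor $\delta$;
- $\delta(E)=\operatorname{cap}(E)/\max E$, where $\operatorname{cap}$ is the logarithmic capacity.

For an inner set $F$ and an outer set $E$ put

$$W(F,E)=\frac{d(F,\delta(E))}{\theta(E)}.\tag{1.2}$$

Let $E_A$, $E_C$ and $E_S$ be prescribed sets containing the spectra of $\hat A^{-1}A$, $\hat C^{-1}C$ and $\hat C^{-1}S$. We prove the following about the asymptotic cost of the best deterministic method, in exact arithmetic.

1. If $E_A$ and $E_S$ are prescribed and $E_A$ has more than one point, the cost is $W(E_S,\operatorname{conv}E_A)$ up to absolute constants (Theorem 5.1).
2. If $E_A$ and $E_C$ are prescribed and $E_C$ has positive capacity, the cost is at most $10\,W(E_A,E_C)$. This is sharp up to absolute constants if $E_C$ is an interval (Theorem 4.2) or if $E_A$ is an interval (Theorem 4.4).

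Here the cost counts rounds, in each of which the operators may be applied to several vectors. In statement 1, and in statement 2 for an interval $E_C$, the same estimates hold for the total number of single applications. They are then attained by the accelerated methods of [19] with an inner iteration of fixed length. The worst case is taken over all dimensions, so the multiplicities of the eigenvalues are not restricted.

Thus the cost is not determined by the asymptotic rates of the two building blocks. The initial delay of the inner solver is paid again in every outer step, and no recycling strategy avoids this. With the inexact Schur complement, clustering the spectrum of $\hat A^{-1}A$ gains at most a constant factor. With the exact Schur complement and an interval $E_A$, small isolated outliers do not affect the order of the asymptotic number of rounds, whereas a single large outlier can cost a logarithmic factor.

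The material is arranged as follows. Section 2 defines the methods and recalls the results we need. Section 3 contains two lemmas on which all lower bounds rest. They are applied to the exact Schur complement in Section 4 and to the inexact one in Section 5. Section 6 gives examples.

## 2. Basic notions

### 2.1. Methods and their cost

Let $E_A,E_C,E_S$ be nonempty compact subsets of $(0,\infty)$. We write $\alpha_1,\alpha_2$ for the smallest and largest points of $E_A$, and $\gamma_1,\gamma_2$ for those of $E_C$. Two classes of problems, of arbitrary dimensions, are considered:

$$\sigma(\hat A^{-1}A)\subset E_A,\qquad \sigma(\hat C^{-1}C)\subset E_C,\tag{2.1}$$

and

$$\sigma(\hat A^{-1}A)\subset E_A,\qquad \sigma(\hat C^{-1}S)\subset E_S.\tag{2.2}$$

Errors are measured by $\|(u,p)\|^2=\langle\hat Au,u\rangle+\langle\hat Cp,p\rangle$.

A *method* knows the two sets and the vectors $f,g$. It has access to $A,B,B^T,\hat A^{-1},\hat C^{-1}$ only by applying them to vectors. These vectors and the final result may be arbitrary deterministic functions of everything obtained before. This includes Krylov methods, nonlinear inner iterations, variable tolerances and subspace recycling.

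In one *round* the method applies each of $A,B,B^T$ simultaneously to at most $b$ vectors, and then each of $\hat A^{-1},\hat C^{-1}$ to at most $b$ vectors. The block size $b$ may depend on the sets and on the required accuracy, but not on the particular system.

Let $N(\varepsilon)$ be the least number of rounds in which some method reaches the relative error $\varepsilon$ for every problem in the class. Let $N_1(\varepsilon)$ be the corresponding least total number of applications to single vectors. The *costs* of the class are

$$w=\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)},\qquad w_1=\limsup_{\varepsilon\to0}\frac{N_1(\varepsilon)}{\log(1/\varepsilon)} .$$

Clearly $w\le w_1$. All lower bounds below also hold for the lower limits.

The formula

$$\mathcal K^{-1}=\begin{pmatrix}A^{-1}-A^{-1}B^TC^{-1}BA^{-1}&A^{-1}B^TC^{-1}\\C^{-1}BA^{-1}&-C^{-1}\end{pmatrix}\tag{2.3}$$

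shows that, for $\hat A=I$ and $\hat C=I$, both $\mathcal K$ and $\mathcal K^{-1}$ are uniformly bounded on either class.

### 2.2. Spectral sets

For compact $E\subset(0,\infty)$ define

$$e_k(E)=\min\Big\{\max_{x\in E}|R(x)|:\ \deg R\le k,\ R(0)=1\Big\},\qquad d(E,\delta)=\min\{k:\ e_k(E)\le\delta\}.$$

We use the following standard facts [7, 16]. If $\operatorname{cap}E>0$ and $\mu$ is the equilibrium measure of $E$, the Green's function is

$$G_E(x)=\int\log|x-t|\,d\mu(t)-\log\operatorname{cap}E.\tag{2.4}$$

It is nonnegative and harmonic off $E$, and it tends to $0$ at every point of $E$ outside a polar set. A polynomial of degree at most $k$ satisfies the Bernstein–Walsh inequality

$$|R(x)|\le e^{kG_E(x)}\max_E|R|.\tag{2.5}$$

With $\theta(E)=G_E(0)$ we have

$$e_k(E)\ge e^{-k\theta(E)},\qquad \lim_{k\to\infty}e_k(E)^{1/k}=e^{-\theta(E)}.\tag{2.6}$$

This remains true for $\operatorname{cap}E=0$ if we put $\theta(E)=\infty$. The $k$-th root of the least maximum norm on $E$ of a monic polynomial of degree $k$ tends to $\operatorname{cap}E$. The capacity of an interval is a quarter of its length. Together with (2.4) this gives

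$$\delta(E)\le\tfrac14,\qquad \delta(E)\le e^{-\theta(E)}.\tag{2.7}$$

For an interval whose endpoints have the ratio $\kappa>1$,

$$\sinh^2\frac\theta2=\frac1{\kappa-1},\qquad \delta=\frac{\kappa-1}{4\kappa}=\frac1{4\cosh^2(\theta/2)},\qquad e_k\le2e^{-k\theta}.\tag{2.8}$$

If $\kappa'$ and $\theta'$ belong to a second interval, then

$$\kappa'-1\ge\delta(\kappa-1)\quad\text{implies}\quad\theta'\le2\theta,\tag{2.9}$$

$$\kappa'\le(1+2\delta)\kappa\quad\text{implies}\quad\theta'\ge\tfrac45\theta.\tag{2.10}$$

Indeed, in the first case $\sinh(\theta'/2)\le2\cosh(\theta/2)\sinh(\theta/2)=\sinh\theta$. In the second case $\kappa'-1\le\frac32(\kappa-1)$, hence $\sinh(\theta'/2)\ge\frac45\sinh(\theta/2)\ge\sinh(2\theta/5)$.

### 2.3. Two accelerated methods

Let $A'$ and $C'$ be symmetric and positive definite. The following statements are contained in [19, Theorems 4.1 and 5.2].

**(U)** Assume $A'<A\le a^2A'$ and $s^{-1}C'\le C\le sC'$ with $a,s>1$. Put

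$$\mathcal K_1=\begin{pmatrix}A'&0\\B&-C'\end{pmatrix}.$$

Then $\mathcal K_1^{-1}\mathcal K$ is self-adjoint in the scalar product given by $\operatorname{diag}(A-A',C')$. Its spectrum lies in $[\lambda_-(1/s),\lambda_+(s)]$, where $\lambda_-(\gamma)\le\lambda_+(\gamma)$ are the roots of $\lambda^2-(1+\gamma)a^2\lambda+a^2\gamma=0$.

**(S)** Assume $\alpha A'\le A<A'$ and $C'<S'\le\beta C'$, where $\alpha>0$ and $S'=BA'^{-1}B^T$. Put

$$\mathcal K_2=\begin{pmatrix}A'&B^T\\B&S'-C'\end{pmatrix}.$$

Then $\mathcal K_2^{-1}\mathcal K$ is self-adjoint in the scalar product given by $\operatorname{diag}(A'-A,S'-C')$. Its spectrum lies in $[\alpha,\,1+2(\beta-1)+\sqrt{\beta-1}\,]$. A solve with $\mathcal K_2$ takes two applications of $A'^{-1}$ and one each of $B$, $B^T$ and $C'^{-1}$.

In both cases $k$ Chebyshev steps reduce the error, in the stated scalar product, by the factor $2e^{-k\theta'}$, where $\theta'$ belongs to the spectral interval.

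## 3. Layered systems and extremal matrices

We call a problem *layered* if $\hat A=I$, $\hat C=I$, and every coordinate of $u$ and $p$ carries a level $0,1,2,\dots$ with two properties: $\mathcal K$ couples only coordinates whose levels differ by at most one, and the right-hand side is supported on level $0$.

The first lemma is an adaptation of Nemirovsky's rotation argument [15].

**Lemma 3.1.** *Assume that the class (2.1) or (2.2) contains, for all large $r$, a layered problem whose solution has norm at least $ce^{-rt}$ on the levels $\ge L_r$. Here $c,t>0$ are fixed and the right-hand sides are uniformly bounded. Then*

$$w\ge\liminf_{r\to\infty}\frac{L_r}{rt}.$$

*Proof.* Consider a method with block size $b$ and $N<L_r$ rounds. Form the direct sum of the $r$-th problem with $3bN+2$ copies of a problem of the class with $n=m=1$ and zero right-hand side. We present this sum to the method after orthogonal transformations of the $u$-space and the $p$-space. These preserve the class and are constructed as the method proceeds.

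Initially the transformations are defined, as isometries, on level $0$. This fixes $f$ and $g$. Before round $k$ they are defined on the levels $<k$ and on some of the scalar copies.

Suppose that a vector submitted to $A$, $B$ or $B^T$ is not in the current range. Take an unused copy. Map its coordinate of the appropriate type to the normalized component of the vector orthogonal to that range. Map its other coordinate to any unit vector orthogonal to the range in the other space. When all vectors of the round have been treated, extend the isometries to level $k$. The answers of the round are now determined, and later extensions do not change them. The preconditioners are identities and reveal nothing.

Treat the two components of the final result like submitted vectors, and complete the transformations arbitrarily. The result is orthogonal to the image of the levels $>N$. Its error is therefore at least $ce^{-rt}$. The solutions are uniformly bounded by (2.3), so $N(\varepsilon)\ge L_r$ whenever $\varepsilon<c'e^{-rt}$, with $c'>0$ independent of $r$. Choosing the largest such $r$ for each $\varepsilon$ proves the claim. □

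The second lemma turns a spectral set into a tridiagonal matrix whose two ends are strongly correlated. It uses the extremal measure behind Greenbaum's worst-case analysis of the conjugate gradient method [11].

**Lemma 3.2.** *Let $F\subset(0,\infty)$ be compact, $\ell\ge1$ and $e=e_{\ell-1}(F)>0$. Then we have:*

1. *There is an irreducible symmetric tridiagonal matrix $J$ of order $\ell$ with $\sigma(J)\subset F$ and*
$$(J^{-1})_{11}=(J^{-1})_{\ell\ell}=h,\qquad (J^{-1})_{\ell1}=eh,\qquad h\ge1/\max F.$$
2. *There is an upper bidiagonal $\ell\times(\ell+1)$ matrix $B_0$ with $\sigma(B_0B_0^T)\subset F$ whose kernel is spanned by a unit vector $\varphi$ with*
$$\varphi_1=\varphi_{\ell+1}=\sqrt{e/(1+e)}.$$

*Proof.* Since $e>0$, the maximum over $F$ is a norm on the polynomials of degree less than $\ell$. The functional $P\mapsto P(0)$ has norm $1/e$. The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, applied in a supporting hyperplane, each of its boundary points is a convex combination of at most $\ell$ of them. Hence

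$$P(0)=\sum_{i=1}^{\ell}\nu_iP(x_i)\quad(\deg P<\ell),\qquad \sum_i|\nu_i|=\frac1e,\qquad x_i\in F.\tag{3.1}$$

The nodes are distinct and the weights are nonzero. Otherwise a polynomial of degree less than $\ell$ could vanish at all nodes with nonzero weight and not at $0$.

For statement 1 put $X=\operatorname{diag}(x_i)$, $s_i=\sqrt{e|\nu_i|x_i}$ and $t_i=\operatorname{sign}(\nu_i)s_i$. By (3.1),

$$s^TX^{-1}s=t^TX^{-1}t=1,\qquad t^TX^{-1}s=e,\qquad t^TX^js=0\quad(0\le j\le\ell-2).$$

So the Lanczos basis of $X$ that starts with $s/\|s\|$ can be taken to end with $t/\|t\|$. Let $J$ represent $X$ in this basis. Since $\|s\|=\|t\|$, the identities hold with $h=\|s\|^{-2}$. As a diagonal entry of $J^{-1}$, the number $h$ is at least $1/\max F$.

For statement 2 put $X=\operatorname{diag}(0,x_1,\dots,x_\ell)$, and let $s$ and $t$ be the normalizations of

$$\big(1,\sqrt{|\nu_1|},\dots,\sqrt{|\nu_\ell|}\big)\quad\text{and}\quad\big(1,-\operatorname{sign}(\nu_1)\sqrt{|\nu_1|},\dots,-\operatorname{sign}(\nu_\ell)\sqrt{|\nu_\ell|}\big).$$

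Now $t^TX^js=0$ for $0\le j\le\ell-1$. In the Lanczos basis from $s$ to $t$, the matrix $X$ becomes a tridiagonal matrix $M\ge0$. Its unit kernel vector has first and last entry $(1+1/e)^{-1/2}$. In particular, the leading $\ell\times\ell$ block of $M$ is positive definite. Cholesky factorization gives $M=B_0^TB_0$ with $B_0$ of the required shape, and $B_0B_0^T$ has the eigenvalues $x_i$. □

We also need an elementary estimate. Let $T$ be a positive definite tridiagonal matrix of order $r$ with off-diagonal entries $-a<0$ and diagonal entries at most $2a\cosh t$, where $t>0$. Increasing the diagonal increases the determinant, so $\det T\le a^r\sinh((r+1)t)/\sinh t$. Therefore

$$(T^{-1})_{r1}=\frac{a^{r-1}}{\det T}\ge\frac{1-e^{-2t}}{a}\,e^{-rt}.\tag{3.2}$$

## 4. Results for the exact Schur complement

This section deals with the class (2.1). The task is to insert the slow matrices of Lemma 3.2 between the steps of an outer problem without moving any eigenvalue of $C$ out of $E_C$. We achieve this by choosing $B^TB$ as a low-rank modification of $\gamma_2A$. All additional eigenvalues of $C$ are then exactly equal to $\gamma_2$.

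**Lemma 4.1.** *Let $\gamma<\gamma_2$. Let $J$ be a symmetric tridiagonal matrix of order $r\ge2$ with $\sigma(J)\subset E_C\cap(0,\gamma]$ and off-diagonal entries of modulus $a_1,\dots,a_{r-1}>0$. Let the integers $\ell_i\ge1$ satisfy*

$$e_{\ell_i-1}(E_A)\ge\frac{2a_i}{\gamma_2-\gamma},\tag{4.1}$$

*and put $n=r+\sum_i\ell_i$. Then the class (2.1) contains a layered problem with $\|f\|^2\le\alpha_2\gamma_2$ and $g=0$ whose solution has norm at least*

$$\sqrt{\gamma_1\gamma_2}\,|(J^{-1})_{r1}|$$

*on the levels $\ge(n-3)/2$.*

*Proof.* After a change of signs, the off-diagonal entries of $J$ are $-a_i$. Let $A_i$ be the matrix of Lemma 3.2(1) for $F=E_A$ and $\ell=\ell_i$, with constants $h_i$ and $\epsilon_i=e_{\ell_i-1}(E_A)$. Put

$$A=\operatorname{diag}(\alpha_1,A_1,\alpha_1,A_2,\dots,A_{r-1},\alpha_1).$$

For $i=1,\dots,r$ define a vector $v_i\in\mathbb R^n$ with at most three consecutive nonzero entries:

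- $c_{i-1}$ at the last coordinate of $A_{i-1}$;
- $\tau_i$ at the $i$-th scalar block;
- $c_i$ at the first coordinate of $A_i$.

Terms with an index outside $1,\dots,r-1$ in $c$, $a$ or $\epsilon$ are omitted. The entries are determined by

$$c_i^2h_i=\frac{a_i}{\epsilon_i},\qquad \frac{\tau_i^2}{\alpha_1}=\gamma_2-J_{ii}-\frac{a_{i-1}}{\epsilon_{i-1}}-\frac{a_i}{\epsilon_i}.$$

The last expression is nonnegative by (4.1), since $J_{ii}\le\gamma$. With $V=(v_1,\dots,v_r)$, Lemma 3.2 gives

$$V^TA^{-1}V=\gamma_2I-J.$$

Now set

$$T=\gamma_2A-VV^T.$$

The nonzero eigenvalues of $A^{-1}VV^T$ are those of $\gamma_2I-J$. Hence the eigenvalues of $A^{-1}T$ are $\gamma_2$ and the eigenvalues of $J$. In particular, $T$ is positive definite.

Let $T=B^TB$ be the Cholesky factorization, with $B$ square and upper triangular. Then $BA^{-1}B^T$ is similar to $A^{-1}T$, so (2.1) holds with $\hat A=\hat C=I$. The entries of $T$, and therefore of $B$, vanish at distance greater than two from the diagonal. Give the $j$-th coordinates of $u$ and $p$ the level $\lfloor(j-1)/2\rfloor$, and take $f=v_1$, $g=0$. This problem is layered, and $\|f\|^2\le\alpha_2v_1^TA^{-1}v_1\le\alpha_2\gamma_2$. Its solution is $u=0$, $p=B^{-T}v_1$.

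From $TA^{-1}V=VJ$ we obtain

$$V^TT^{-1}V=\gamma_2J^{-1}-I.$$

Thus $y=B^{-T}v_r$ satisfies $y^Tp=\gamma_2(J^{-1})_{r1}$ and $\|y\|^2\le\gamma_2/\gamma_1$. Since $B^{-T}$ is lower triangular, $y$ is supported on the last two coordinates, whose levels are at least $(n-3)/2$. The Cauchy–Schwarz inequality completes the proof. □

### 4.1. Special case: $E_C$ is an interval

**Theorem 4.2.** *Let $E_A\subset(0,\infty)$ be any nonempty compact set, and let $E_C=[\gamma_1,\gamma_2]$ with $\gamma_1<\gamma_2$. Then, for the class (2.1),*

$$\tfrac14\,W(E_A,E_C)\le w\le w_1\le10\,W(E_A,E_C).$$

*Proof.* Write $\kappa=\gamma_2/\gamma_1$, $\theta=\theta(E_C)$, $\delta=\delta(E_C)$ and $d=d(E_A,\delta)$.

For the lower bound put $\gamma=\gamma_1+\delta(\gamma_2-\gamma_1)$. Let $J$ be the tridiagonal Toeplitz matrix with diagonal $(\gamma+\gamma_1)/2$ and off-diagonal $-a=-(\gamma-\gamma_1)/4$. Its spectrum lies in $[\gamma_1,\gamma]$, and its diagonal equals $2a\cosh\theta'$, where $\theta'$ belongs to this interval. By (2.9) we have $\theta'\le2\theta$, so (3.2) gives $(J^{-1})_{r1}\ge ce^{-2r\theta}$. Moreover,

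$$\frac{2a}{\gamma_2-\gamma}=\frac{\delta}{2(1-\delta)}\le\delta<e_{d-1}(E_A).$$

Lemma 4.1 therefore applies with all $\ell_i=d$, and Lemma 3.1 yields $w\ge(d+1)/(4\theta)$.

For the upper bound choose $R$ of degree at most $d$ with $R(0)=1$ and $|R|\le\delta$ on $E_A$, and put $q(x)=(1-R(x)^2)/x$. For a small $\eta>0$ define

$$a^2=\frac{1+\eta}{1-\delta^2},\qquad A'^{-1}=a^2q(\hat A^{-1}A)\hat A^{-1},\qquad C'=\sqrt{\gamma_1\gamma_2}\,\hat C.$$

The spectrum of $A'^{-1}A$ lies in $[1+\eta,a^2]$. So (U) applies with $s=\sqrt\kappa$, and its scalar product is equivalent to ours uniformly on the class.

We have $\lambda_+(1/s)=\lambda_+(s)/s$ and hence $\lambda_-(1/s)=a^2/\lambda_+(s)$. The ratio of the spectral bounds is thus $\kappa'=\kappa t^2$, where $t=\lambda_+(s)/(as)$ is the larger root of $st+1/t=a(1+s)$. In particular $t\ge1$, and

$$(t-1)(s-1/t)=(a-1)(1+s).$$

Since $\delta\le(s-1)/(s+1)$, it follows that $t-1\le(a-1)/\delta$. For small $\eta$ we have $a-1\le0.6\,\delta^2$, and therefore $\kappa'\le(1+2\delta)\kappa$.

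By (2.10), the Chebyshev iteration has an exponent of at least $4\theta/5$. One step, including the residual, takes at most $4d+4\le8d$ applications. Hence $w_1\le10d/\theta$. □

### 4.2. The general case

Lemma 4.1 needs a gap below $\gamma_2$. The next lemma shows that the upper half of $E_C$ can be discarded to create one. The comparison with a quadratic harmonic polynomial is a device familiar from the study of domains whose boundary lies in a hyperplane; compare [3].

**Lemma 4.3.** *Let $\operatorname{cap}E_C>0$, $\lambda=\log(1/\delta(E_C))$ and $E'=E_C\cap(0,\gamma_2/2]$. Then we have:*

1. *If $\operatorname{cap}E'=0$, then $\theta(E_C)\ge\lambda/5$.*
2. *If $\operatorname{cap}E'>0$ and $\lambda'=\log(\gamma_2/\operatorname{cap}E')$, then*
$$\frac{\theta(E_C)}{\lambda}\ge\frac15\,\frac{\theta(E')}{\lambda'}.$$

*Proof.* Write $G=G_{E_C}$ and $\varrho=\gamma_2/2$. By (2.4), $G(i\gamma_2)\ge\lambda$. Harnack's inequality in the upper half-plane gives

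$$G(x)\ge\frac{\gamma_2\operatorname{Im}x}{|x|^2+\gamma_2^2}\,G(i\gamma_2).$$

By symmetry, for all $x=\varrho e^{i\phi}$,

$$G(x)\ge\tfrac25\lambda|\sin\phi|\ge\tfrac25\lambda\sin^2\phi=\tfrac15\lambda\big(1-\operatorname{Re}(x^2)/\varrho^2\big).$$

Put $\psi=1$ in the first case and $\psi=G_{E'}/\lambda'$ in the second. By (2.4), $\psi\le1$ for $|x|\le\varrho$. The function

$$U(x)=G(x)-\tfrac15\lambda\big(\psi(x)-\operatorname{Re}(x^2)/\varrho^2\big)$$

is harmonic and bounded below in $\{|x|<\varrho\}\setminus E'$. Its lower limit is nonnegative at every point of the circle; at $x=\pm\varrho$ this uses only $G\ge0$ and $\psi\le1$. In the second case it is also nonnegative at each point of $E'$ where $\psi$ tends to zero, because $x^2\ge0$ there. In both cases the remaining boundary points form a polar set. The extended maximum principle [16, Theorem 3.6.9] gives $U(0)\ge0$, which is the assertion. □

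**Theorem 4.4.** *Let $E_A,E_C\subset(0,\infty)$ be nonempty compact sets with $\operatorname{cap}E_C>0$. Then, for the class (2.1), we have:*

1. $w\le10\,W(E_A,E_C)$.
2. $\displaystyle w\ge\frac1{\theta(E_C)}\max\Big(1,\ \frac{\log(1/\delta(E_C))}{30\,\theta(E_A)}\Big)$.
3. *If $E_A$ is an interval, then* $\ \frac1{46}W(E_A,E_C)\le w\le10\,W(E_A,E_C)$.

*Proof.* Write $\theta=\theta(E_C)$, $\theta_A=\theta(E_A)$, $\delta=\delta(E_C)=e^{-\lambda}$ and $d=d(E_A,\delta)$.

*Statement 1.* Working in the scalar products of $\hat A$ and $\hat C$, we may assume $\hat A=I$ and $\hat C=I$. A polynomial of total degree $D$ in $A,B,B^T$ can be applied to the right-hand side in $D+1$ rounds. We approximate (2.3) by such a polynomial.

Choose $R(x)=1-xq(x)$ of degree at most $d$ with $|R|\le\delta$ on $E_A$. Then

$$C=\sum_{j\ge0}C_j,\qquad C_j=B\,R(A)^jq(A)\,B^T.$$

The term $C_j$ has degree at most $(j+2)d$. From $q(A)=A^{-1}(I-R(A))$ and $\|BA^{-1/2}\|^2\le\gamma_2$ we get $\|C_j\|\le\frac54\gamma_2\delta^j$. Consequently $C(z)=\sum_jz^jC_j$ satisfies

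$$\|C(z)\|\le\tfrac52\gamma_2\qquad\text{for }|z|\le1/(2\delta).\tag{4.2}$$

Let $1-xP(x)$ be a polynomial of degree at most $k$ that attains $e_k(E_C)$. Then

$$\|C^{-1}-P(C)\|\le e_k(E_C)/\gamma_1.$$

On the circle $|x|=3\gamma_2$ we have $G_{E_C}(x)\le\log(4/\delta)$. So (2.5) gives $|P(x)|\le2(4/\delta)^k/(3\gamma_2)$ there. Cauchy's estimates for the coefficients of $P$, together with (4.2), yield

$$\|P(C(z))\|\le\frac4{\gamma_2}\Big(\frac4\delta\Big)^k\le\frac4{\gamma_2}\,\delta^{-2k}\qquad\text{for }|z|\le1/(2\delta).$$

Let $Y$ be the sum of the Taylor coefficients of $P(C(z))$ of orders $0,\dots,6k$. Since $C(1)=C$ and $2\delta\le\min(\frac12,\delta^{1/2})$, Cauchy's estimates in $z$ give

$$\|P(C)-Y\|\le\frac4{\gamma_2}\,\delta^{-2k}\sum_{j>6k}(2\delta)^j\le\frac4{\gamma_2}\,\delta^k.$$

The matrix $Y$ is a linear combination of products $C_{j_1}\cdots C_{j_i}$ with $i<k$ and $j_1+\dots+j_i\le6k$. Its degree is therefore at most $8kd$.

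In (2.3) replace $C^{-1}$ by $Y$. Replace $A^{-1}$ by the polynomial $A^{-1}(I-R(A)^k)$, whose error is at most $\delta^k/\alpha_1$. The result has degree at most $10kd$, and its coefficients depend only on $k$ and the two sets. By (2.6) and (2.7) we have $\delta^k\le e_k(E_C)$. So the result differs from $\mathcal K^{-1}$ by at most a constant times $e_k(E_C)$, uniformly on the class. Now (2.6) gives $w\le10d/\theta$.

*Statement 2.* We first note two simple bounds:

$$w\ge1/\theta,\qquad w\ge1/\theta_A.\tag{4.3}$$

For the first, take $J$ of order $r$ from Lemma 3.2(1) with $F=E_C$. Put $A=\alpha_1I$, and let $\alpha_1J=B^TB$ be the Cholesky factorization. Let $f$ be the first unit vector and $g=0$. Then

$$p_r=B_{rr}(J^{-1})_{r1}/\alpha_1,\qquad B_{rr}^2\ge\alpha_1\gamma_1.$$

For the second, which is trivial if $\theta_A=\infty$, take $J$ with $F=E_A$. Put $A=\operatorname{diag}(J,\alpha_1)$ and $B=(0,\dots,0,\sqrt{\alpha_1\gamma_1})$, with the same right-hand side. Then $u_r=(J^{-1})_{r1}$. In both cases the $r$-th coordinate can be given the level $r-1$, and (4.3) follows from (2.6) and Lemma 3.1.

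It remains to prove $w\ge\lambda/(30\,\theta_A\theta)$ for $\theta_A<\infty$. If $\operatorname{cap}E'=0$, this follows from (4.3) and Lemma 4.3(1).

Otherwise let $J$ be the matrix of order $r$ from Lemma 3.2(1) with $F=E'$. By (2.6),

$$(J^{-1})_{r1}\ge e^{-r\theta(E')}/\gamma_2.$$

The moduli $a_i$ of its off-diagonal entries are at most half the diameter of its spectrum, so $a_i<\gamma_2/4$. For every monic polynomial $P$ of degree $r-1$,

$$a_1\cdots a_{r-1}=|P(J)_{r1}|\le\max_{E'}|P|.$$

Hence $\limsup_r(a_1\cdots a_{r-1})^{1/r}\le\operatorname{cap}E'$.

Apply Lemma 4.1 with $\gamma=\gamma_2/2$ and

$$\ell_i=1+\Big\lfloor\frac1{\theta_A}\log\frac{\gamma_2}{4a_i}\Big\rfloor .$$

Condition (4.1) holds by (2.6). Since $\operatorname{cap}E'\le\gamma_2/8$, we have $\lambda'\ge\log8$, and therefore

$$\liminf_{r\to\infty}\frac nr\ge\frac{\lambda'-\log4}{\theta_A}\ge\frac{\lambda'}{3\theta_A}.$$

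Lemmas 3.1 and 4.3(2) now give

$$w\ge\frac{\lambda'}{6\,\theta_A\,\theta(E')}\ge\frac{\lambda}{30\,\theta_A\,\theta}.$$

*Statement 3.* By (2.8) and $\lambda\ge\log4$,

$$d\le1+\frac{\lambda+\log2}{\theta_A}\le1+\frac{3\lambda}{2\theta_A}.$$

This also holds if $E_A$ is a single point, where $d=1$. Statement 2 gives $d/\theta\le w+45w$. □

**Remark 4.5.** The method in statement 1 is not an ordinary inner–outer iteration. It limits the total accuracy spent on all inner solves within a product, in the manner of a sparse grid, and evaluates the different products in parallel. Restarting it with a fixed large $k$ gives a block size independent of $\varepsilon$, with the constant $11$ in place of $10$.

**Remark 4.6.** Statement 3 uses only an estimate $e_k(E_A)\le\Omega e^{-k\theta_A}$. For general $\Omega$ the constant $46$ becomes $31+22\log\Omega$. Such an $\Omega$ exists for every finite union of nondegenerate intervals [7]. For these sets $E_A$, the upper bound is therefore sharp up to a factor independent of $E_C$.

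## 5. Results for the inexact Schur complement

For the class (2.2) the two building blocks exchange their roles. The Schur complement becomes the inner problem, and only the convex hull of $E_A$ matters.

**Theorem 5.1.** *Let $E_A,E_S\subset(0,\infty)$ be nonempty compact sets with $\alpha_1<\alpha_2$. Then, for the class (2.2),*

$$W(E_S,[\alpha_1,\alpha_2])\le w\le w_1\le15\,W(E_S,[\alpha_1,\alpha_2]).$$

*Proof.* Let $\kappa$, $\theta$ and $\delta$ belong to $[\alpha_1,\alpha_2]$. Put $d=d(E_S,\delta)$, so that $e=e_{d-1}(E_S)>\delta$.

For the lower bound take $B_0$ and $\varphi$ from Lemma 3.2(2) with $F=E_S$ and $\ell=d$, and write $\omega=e/(1+e)$. Let $B$ be the direct sum of $r$ copies of $B_0$. Denote by $s_i$ and $t_i$ the first and last coordinate vectors of the $u$-space of the $i$-th copy, and put

$$A=\alpha_1I+\frac{\alpha_2-\alpha_1}2\sum_{i=1}^{r-1}(t_i-s_{i+1})(t_i-s_{i+1})^T.$$

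The vectors $(t_i-s_{i+1})/\sqrt2$ are orthonormal. Hence $\sigma(A)\subset\{\alpha_1,\alpha_2\}$, and (2.2) holds with $\hat A=I$, $\hat C=I$.

Number the coordinates consecutively, copy after copy, alternating between $u$ and $p$ within each copy. Each copy occupies $2d+1$ levels, and the problem with $f=s_1$, $g=0$ is layered. The coordinate $t_r$ has the level $(2d+1)r-1$.

Let the columns of $Z$ be the $r$ copies of $\varphi$. They form an orthonormal basis of $\ker B$, so $u=ZT^{-1}Z^Tf$ with $T=Z^TAZ$. This gives

$$t_r^Tu=\omega\,(T^{-1})_{r1}.$$

The matrix $T$ is tridiagonal. Its off-diagonal entries are $-a$, where $a=\omega(\alpha_2-\alpha_1)/2$, and its diagonal entries are at most $\alpha_1+2a$. We have $\alpha_1+2a=2a\cosh\theta'$, where $\theta'$ belongs to the ratio

$$\kappa'=1+2\omega(\kappa-1).$$

Since $2\omega\ge e>\delta$, (2.9) gives $\theta'\le2\theta$. By (3.2) and Lemma 3.1,

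$$w\ge\frac{2d+1}{2\theta}\ge\frac d\theta.$$

For the upper bound choose $R$ of degree at most $d$ with $R(0)=1$ and $|R|\le\delta$ on $E_S$, and put $q(x)=(1-R(x)^2)/x$. For a small $\eta>0$ define

$$\beta=\frac{1+\eta}{1-\delta^2},\qquad A'=(1+\eta)\alpha_2\hat A,\qquad C'^{-1}=(1+\eta)\alpha_2\beta\,q(\hat C^{-1}S)\hat C^{-1}.$$

The spectrum of $C'^{-1}S'$ lies in $[1+\eta,\beta]$. So (S) applies with $\alpha=1/((1+\eta)\kappa)$, and its scalar product is equivalent to ours uniformly on the class.

At $\eta=0$ we have $\beta-1\le\frac{16}{15}\delta^2$, and hence

$$2(\beta-1)+\sqrt{\beta-1}\le1.6\,\delta.$$

For small $\eta$ the ratio of the spectral bounds is therefore at most $(1+2\delta)\kappa$. By (2.10), the Chebyshev iteration has an exponent of at least $4\theta/5$. An application of $C'^{-1}$ takes at most $8d-3$ applications of the given operators, and a whole step at most $8d+4\le12d$. Hence $w_1\le15d/\theta$. □

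**Remark 5.2.** For two intervals with ratios $\kappa_A,\kappa_S\ge2$, Theorem 5.1 gives the order $\sqrt{\kappa_A\kappa_S}$ known from [17, 18]. The lower bounds there delay a tridiagonal problem by paths in a graph. Our construction follows that idea, with the paths replaced by the extremal matrices of Lemma 3.2.

**Remark 5.3.** Theorems 4.2 and 5.1 give the same rule for the inner iteration. If the outer interval has the ratio $\kappa$, take the polynomial that reaches the tolerance $(\kappa-1)/(4\kappa)$ and apply it twice in each outer step. No adaptive tolerance, and no reuse of earlier inner iterations, improves the asymptotic worst-case cost by more than an absolute factor.

## 6. Examples

The symbol $\asymp$ means equality up to absolute constants. For an interval with ratio $\kappa\ge2$ we have $1/\theta\asymp\sqrt\kappa$ and $\frac18\le\delta\le\frac14$.

**Example 6.1 (two eigenvalues).** In the class (2.2) let $E_A=\{1,\kappa\}$ with $\kappa\ge2$, and let $E_S=\{1\}$. The conjugate gradient method solves systems with $A$ in two steps and systems with $S$ in one. Nevertheless, Theorem 5.1 gives

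$$w\asymp w_1\asymp\sqrt\kappa,$$

as for the whole interval $[1,\kappa]$.

**Example 6.2 (a small outlier of the inner problem).** Let $F=\{\tau\}\cup[1,2]$ with $0<\tau\le\frac12$. The asymptotic cost $1/\theta(F)$ of a single system does not depend on $\tau$. However,

$$d(F,\delta)\asymp\log(1/\tau)\qquad\text{for }\tfrac18\le\delta\le\tfrac14.$$

For the upper bound, multiply $1-x/\tau$ by a Chebyshev polynomial for $[1,2]$. For the lower bound, an admissible polynomial of degree $d$ has a derivative of modulus at least $3/(4\tau)$ somewhere in $[0,\tau]$. By (2.5) and Cauchy's estimate, this derivative is at most $c^d$ with an absolute constant $c$.

Let the outer set be an interval with ratio $\kappa\ge2$. Then

$$w\asymp w_1\asymp\sqrt\kappa\,\log(1/\tau),$$

both for $E_A=F$ in (2.1) and for $E_S=F$ in (2.2). A delay that occurs once for the single system multiplies the cost of every digit for the coupled one.

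**Example 6.3 (outliers of the exact Schur complement).** In the class (2.1) let $E_A$ be an interval with ratio $\kappa_A\ge2$. Let $E_C$ be the union of $[1,\kappa]$, $\kappa\ge2$, and any finite set of positive numbers. The finite set changes neither the capacity nor the Green's function. Theorem 4.4 gives

$$w\asymp\sqrt{\kappa_A\,\kappa}\;\log\frac{2\max E_C}{\kappa}.$$

The order of the number of rounds per digit does not depend on how many outliers there are, nor on how close they come to zero. It does depend on the largest one, although a large outlier costs the conjugate gradient method for $C$ only one additional step.

Greenbaum [12] explained a related delay for conjugate gradient recurrences perturbed by rounding errors. Here the delay is caused by the inexact solver for $A$, and it affects every deterministic method.

**Concluding remarks.** In all cases settled above, the cost has the form (1.2). The outer problem enters through its asymptotic rate, and the inner problem through its convergence up to the tolerance $\delta(E)$.

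Two questions remain open for the exact Schur complement. We have not proved that the upper bound of Theorem 4.4 is sharp up to absolute constants when neither set is an interval. We have also not determined $w_1$ for general $E_C$. Finally, the lower bounds allow eigenvalues of high multiplicity and concern deterministic methods. They say nothing about classes in which the multiplicities of the outliers are bounded.

## References

1. O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. **48** (1986), 499–523.
2. R. E. Bank, B. D. Welfert, and H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math. **56** (1990), 645–666.
3. M. Benedicks, *Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$*, Ark. Mat. **18** (1980), 53–72.
4. J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp. **50** (1988), 1–17.
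5. J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal. **34** (1997), 1072–1092.
6. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.
7. J. S. Christiansen, B. Simon, and M. Zinchenko, *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, Ramanujan J. **61** (2023), 251–278.
8. M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.
9. T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev. **40** (1998), 547–578.
10. E. Giladi, G. H. Golub, and J. B. Keller, *Inner and outer iterations for the Chebyshev algorithm*, SIAM J. Numer. Anal. **35** (1998), 300–319.
11. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math. **33** (1979), 181–193.
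12. A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl. **113** (1989), 7–63.
13. C. Greif, J. Liesen, and J. Ramme, *On Bramble–Pasciak-type preconditioners and their properties*, arXiv:2611.34379, 2026.
14. M. Li and P. Grigas, *Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling*, arXiv:2602.23727, 2026.
15. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity **8** (1992), 153–175.
16. T. Ransford, *Potential theory in the complex plane*, Cambridge University Press, Cambridge, 1995.
17. A. Salim, L. Condat, D. Kovalev, and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, Proc. AISTATS 2022; arXiv:2102.11079.
18. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, Proc. ICML 2017, 3027–3036.
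19. W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp. **71** (2002), 479–505.
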